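# Heavy-tailed probabilistic sampling in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based models of the brain need circuits whose fluctuations reproduce the statistics of the environment, and these statistics are often heavy-tailed. Reservoir-sampler networks were introduced as universal samplers, but their theory matches the score on a bounded region and assumes an exponentially decaying target. We ask which tails a finite ReLU network can produce from additive Gaussian noise. The answer depends on its probability flux. If the flux is tangent to the level sets of the density, as in Langevin sampling and its skew-symmetric accelerations, the density decays at least exponentially, whatever the number of neurons. Without this constraint, one excitatory and two inhibitory neurons can generate a power law of any index. Our main theorem concerns positive continuous densities on $\mathbb R^m$, $m\ge2$, with a power-law tail of any index and any positive angular profile. Each is approximated by the stationary density of a finite network of rank at most $m$, with arbitrarily small *relative* error at *every* point of $\mathbb R^m$. The network reaches stationarity exponentially fast.

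## 1 Introduction

A prominent account of cortical variability holds that a circuit represents a probability distribution by moving through its samples [12]. The distributions that matter for perception are far from Gaussian, and natural images in particular have heavy-tailed statistics [19, 21]. Tails also have a special role in Bayesian inference. An unexpected observation can put nearly all of the posterior where the prior is tiny, so the prior must be accurate there in relative terms.

Chen, Jiang, Rao and Shea-Brown [7] proposed the reservoir-sampler network (RSN), a low-rank firing-rate circuit with additive Gaussian noise, and proved that its drift can approximate the score of a general target. Their theorem assumes that the target decays exponentially, and it sets the drift to zero outside a bounded region. Their argument that a circuit must be able to match the score uses a *strict orthogonality* constraint on the probability flux. They also report difficulty with high-dimensional heavy-tailed targets.

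Results on generative models suggest a real obstacle, since a Lipschitz network fed with Gaussian noise for finitely many steps has sub-Gaussian output [14, 22]. Samplers designed for heavy tails usually change the noise or the geometry (Appendix E). We are led to a basic question: which tails can a finite, untruncated RSN have, and does strict orthogonality affect the answer?

We obtain three results for the ReLU transfer function.

1. Under strict orthogonality, every RSN has an exponentially decaying stationary density. (Section 3.1, Proposition 1)
2. Without it, three neurons obeying Dale's law can produce any tail index. The power law persists on an open set of rank-two weights. (Section 3.2, Theorem 2)
3. For $m\ge2$, RSNs approximate every density with a power-law tail, uniformly in relative error on the whole space, and converge exponentially fast. Independent noise of equal strength in each neuron suffices. (Section 3.3, Theorem 3)

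In biological terms, a circuit does not need heavy-tailed input to represent rare large events. It can make them from bursts of runaway excitation, which end when noise breaks a tie between competing neurons.

## 2 Background

### 2.1 Reservoir-sampler networks

An RSN has rates $\mathbf r\in\mathbb R^n$ and output $x=W_{\rm out}\mathbf r\in\mathbb R^m$, with

$$d\mathbf r=(-\mathbf r+[W_{\rm rec}\mathbf r+I]_+)\,dt+\sigma\,dB_t,\qquad W_{\rm rec}=\widetilde W W_{\rm out}.$$

The output obeys the closed equation

$$dx=F(x)\,dt+W_{\rm out}\sigma\,dB_t,\qquad F(x)=-x+W_{\rm out}[\widetilde Wx+I]_+ .$$

We always assume that $\Sigma=\frac12W_{\rm out}\sigma\sigma^TW_{\rm out}^T$ is invertible. Since $t=[t]_+-[-t]_+$ and $|t|=[t]_++[-t]_+$, the possible drifts are exactly the finite sums

$$F(x)=Mx+a_0+\sum_k a_k\,|w_k\cdot x+b_k|,\qquad w_k\ne0. \tag{1}$$

We call these *network fields*.

Every network field can be realized with $\sigma=\sqrt2\,\mathbf I_n$ and $\Sigma=\mathbf I_m$. First scale $W_{\rm out}$ down, and $(\widetilde W,I)$ up by the same factor, until $W_{\rm out}W_{\rm out}^T\preceq\mathbf I$. Then append $m$ neurons with zero input and output matrix $(\mathbf I-W_{\rm out}W_{\rm out}^T)^{1/2}$.

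### 2.2 Stationary densities and probability flux

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. The generator and its adjoint are

$$Lf=\nabla\cdot\Sigma\nabla f+F\cdot\nabla f,\qquad L^*q=\nabla\cdot(\Sigma\nabla q-Fq).$$

A stationary density solves $L^*q=0$, so its flux $G=qF-\Sigma\nabla q$ is divergence-free. Following [7], the flux is *strictly orthogonal* if $G\cdot\nabla q=0$ everywhere. We call the output *exponentially ergodic* if

$$\|P_t(x,\cdot)-q\|_{\rm TV}\le C\langle x\rangle^Ce^{-ct}. \tag{2}$$

We use two standard facts, valid when $F$ is globally Lipschitz.

**(F1)** [5, Chapters 1 and 4] The equation $L^*q=0$ has at most one probability solution. Its density is positive and belongs to $W^{2,k}_{\rm loc}$ for every finite $k$. Its Hölder norm on a given ball is bounded in terms of $\Sigma$ and a bound for $|F|$ on a larger ball.

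**(F2)** [17] Suppose that a positive $C^2$ function $\mathcal V$ tends to infinity, grows at most polynomially, and satisfies $L\mathcal V\le-c\mathcal V+C$. Then a stationary density exists, $\int\mathcal Vq\le C/c$, and (2) holds.

## 3 Methods

### 3.1 Can a network that follows its score have heavy tails?

Strict orthogonality holds for Langevin dynamics, where $G=0$. It also holds for the accelerated dynamics of [7, 10], where $G=J\nabla q$ for a skew-symmetric matrix $J$. General Langevin diffusions can have power-law tails, but those implemented by a finite ReLU circuit cannot.

**Proposition 1.** *If an RSN has a stationary output density $q$ with strictly orthogonal flux, then $q(x)\le Ce^{-c|x|}$.*

The proof is in Appendix A. It shows that $\log q$ must be piecewise quadratic with a Lipschitz gradient. For a power-law target $p$, therefore, $q/p\to0$ at infinity however large the reservoir is.

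### 3.2 Three neurons can produce any tail index

For $3<A<4$, consider

$$\widetilde W=\begin{pmatrix}1&0\\1&1\\1&-1\end{pmatrix},\quad W_{\rm out}=\begin{pmatrix}A&-1&-1\\0&1&-1\end{pmatrix},\quad W_{\rm rec}=\begin{pmatrix}A&-1&-1\\A&0&-2\\A&-2&0\end{pmatrix}. \tag{3}$$

The first neuron is excitatory and the other two are inhibitory. While the inhibitory neurons are tied, activity grows at rate $\lambda=A-3$. Their difference grows at the larger rate $\mu=1$, and the winner eventually shuts the circuit down.

Heuristically, a near tie survives for time $t$ with probability about $e^{-(\mu-\lambda)t}$, and it raises the activity to $e^{\lambda t}$. The next theorem confirms the exponent that this suggests.

**Theorem 2.** *Fix $A\in(3,4)$, and let $(\widetilde W,W_{\rm out})$ be sufficiently close to (3). Let $0<\lambda<\mu$ be the eigenvalues of $W_{\rm out}\widetilde W-\mathbf I$, and put $\kappa=\mu/\lambda-1$. For every input $I$ and every invertible $\Sigma$, the output is exponentially ergodic. Its stationary law satisfies*

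$$cR^{-\kappa}\le\mathbb P(|x|\ge R)\le C_kR^{-k}\qquad(R\ge1,\ 0<k<\kappa).$$

The proof is in Appendix B. At the weights (3), $\kappa=(4-A)/(A-3)$, which takes every positive value.

### 3.3 Reservoir-sampler networks are universal for power laws

We say that a density $p$ on $\mathbb R^m$ has a *power-law tail* of index $\kappa>0$ if it is positive and continuous, and

$$r^{m+\kappa}p(r\theta)\longrightarrow h(\theta)>0\qquad(r\to\infty)$$

uniformly over unit vectors $\theta$. The profile $h$ need not be symmetric, and $p$ need not have a finite mean.

**Theorem 3.** *Let $m\ge2$, let $p$ have a power-law tail, and let $\varepsilon>0$. There is an RSN with finitely many neurons, $\operatorname{rank}W_{\rm rec}\le m$ and $\sigma=\sqrt2\,\mathbf I_n$, whose output is exponentially ergodic with a stationary density $q$ satisfying*

$$e^{-\varepsilon}\le\frac{q(x)}{p(x)}\le e^{\varepsilon}\qquad\text{for all }x\in\mathbb R^m. \tag{4}$$

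The proof is in Appendix C. The network carries probability outward along one ray and returns it along the opposite ray. The speed of this circulation in each direction sets the angular profile.

Inequality (4) controls the probability of every event, however rare, up to a factor $e^{\pm\varepsilon}$. It bounds all Rényi divergences in both directions by $\varepsilon$. If $p$ and $q$ are used as priors, their posteriors agree up to $e^{\pm2\varepsilon}$ for every likelihood.

The restriction $m\ge2$ is necessary. A stationary diffusion on the line has zero flux, so Proposition 1 applies when $m=1$.

## 4 Examples

### 4.1 Student distributions

For $p\propto\langle x\rangle^{-m-\kappa}$, a suitable drift far from the origin is

$$H(x)=|x|\,\mathbf e-\Big(1+\frac{m-1}{\kappa}\Big)\frac{\mathbf e\cdot x}{|x|}\,x,$$

where $\mathbf e$ is any unit vector. Its orbits are loops resembling the field lines of a dipole. It has size of order $|x|$, whereas the score has size of order $1/|x|$.

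No diffusion with $\Sigma=\mathbf I$ and strictly orthogonal flux satisfies (2) for this target, whether or not it is a network. Its flux would be tangent to spheres, making $|x|$ a one-dimensional diffusion with drift $O(1/|x|)$. Returning from radius $R$ would then take time of order $R^2$, while (2) gives $O(\log R)$.

### 4.2 Scalar targets and sparse coding priors

One additional latent coordinate removes the restriction on dimension.

**Corollary 4.** *Let $s_1,\dots,s_k$ be independent scalars with power-law tails, possibly of different indices, and let $P$ be the law of any linear image of $(s_1,\dots,s_k)$. For each $\varepsilon>0$, some exponentially ergodic RSN of rank at most $2k$ has a linear readout whose stationary law $Q$ satisfies $e^{-\varepsilon}P\le Q\le e^\varepsilon P$.*

The proof is in Appendix D. This includes overcomplete sparse coding models with Cauchy coefficients [19].

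## 5 Discussion

Divergence-free flux is often introduced to speed up a sampler that already has the right distribution [10, 13]. For finite ReLU circuits it also determines which distributions are available. Strict orthogonality excludes all power-law tails, and removing it gives the approximation (4).

There is no conflict with the light-tail theorems for generative networks [22]. From a fixed initial state, an RSN is sub-Gaussian at each finite time. Its tail develops as it runs: by (2), an event of stationary probability $\pi$ acquires that probability, to fixed relative accuracy, after time $O(1+\log(1/\pi))$.

The results have limitations. Theorem 3 provides no learning rule and no bound on the number of neurons, and its convergence constants depend on $p$ and $\varepsilon$. Uniform relative accuracy requires the exact tail index, although Theorem 2 shows that a power law itself needs no fine tuning among rank-two weights. We also treat a fixed target, and do not address how sensory input should turn a prior into a posterior. Finally, the transfer function must be unbounded. With a bounded one, the stationary output is a Gaussian vector plus a bounded vector.

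## 6 Conclusion

A finite ReLU reservoir whose flux stays on the level sets of its density has light tails. When probability can circulate across those level sets, the same architecture approximates any power-law density in two or more dimensions, at all scales at once, using only independent Gaussian noise.

## A Proof of Proposition 1

A linear change of variables preserves both (1) and strict orthogonality, so take $\Sigma=\mathbf I$. As observed in [7], the identities $\nabla\cdot G=0$ and $G\cdot\nabla q=0$ make $G/q=F-\nabla\log q$ divergence-free. With $t_k=w_k\cdot x+b_k$, put

$$U_0(x)=\frac{\operatorname{tr}M}{2m}|x|^2+\sum_k\frac{a_k\cdot w_k}{2|w_k|^2}\,t_k|t_k|.$$

Then $\Delta U_0=\nabla\cdot F=\Delta\log q$, so $f=\log q-U_0$ is harmonic. The mean value property on unit balls, together with $\log q\le q$ and $\int q=1$, gives $f\le C\langle x\rangle^2$. By the one-sided Liouville theorem, $f$ is a polynomial of degree at most two.

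Thus $U=-\log q$ has a Lipschitz gradient and has degree at most two on each of finitely many closed polyhedra covering $\mathbb R^m$. Its average over $B(x,1)$ is at most $U(x)+C$. Jensen's inequality gives $q(x)\le C\int_{B(x,1)}q$, and therefore $U(x)\to\infty$ as $|x|\to\infty$.

Each polyhedron is the sum of a compact polytope and a closed cone. For $x_0$ in the polytope, a unit vector $v$ in the cone and $t\ge0$,

$$U(x_0+tv)=U(x_0)+u_1t+u_2t^2,$$

where $u_1,u_2$ are continuous in $(x_0,v)$. Since $U\to\infty$, we have $u_2\ge0$ and $\max(u_1,u_2)>0$. By compactness, $\max(u_1,u_2)\ge c$ and $|u_1|\le C$. Whichever coefficient is larger, $U(x_0+tv)\ge ct-C$. ∎

## B Gaussian smoothing and proof of Theorem 2

Let $Z$ be standard Gaussian and $\tau>0$. Define

$$\psi(y)=\mathbb E|y+\tau Z|^{-\gamma},\qquad \Lambda(y)=\mathbb E\log|y+\tau Z|,$$

the first on $\mathbb R$ with $0<\gamma<1$, and the second in any dimension. Both are smooth and solve $\tau\partial_\tau f=\tau^2\Delta f$. Differentiating their scaling relations in $(y,\tau)$ gives

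$$\tau^2\psi''+y\psi'=-\gamma\psi,\qquad \tau^2\Delta\Lambda+y\cdot\nabla\Lambda=1. \tag{5}$$

By Taylor expansion, as $|y|\to\infty$ the derivatives of order $j\ge0$ of $|y|^\gamma\psi-1$ and of $\Lambda-\log|y|$ are $O(|y|^{-2-j})$.

**Step 1: the flow at infinity.** Write $x=(s,y)$, and let $H$ be the drift with zero input. For the weights (3), it is symmetric under $y\mapsto-y$. For $y\ge0$ it is given by the following table.

| Sector | $H(s,y)$ | $sH_2-yH_1$ |
|---|---|---|
| $y\le s$ | $((A-3)s,\ y)$ | $(4-A)sy$ |
| $0\le s\le y$ | $((A-2)s-y,\ s)$ | $(s-y)^2+(4-A)sy$ |
| $-y\le s\le0$ | $(-2s-y,\ s)$ | $(s+y)^2$ |
| $s\le-y$ | $(-s,\ -y)$ | $0$ |

In polar coordinates, write the flow as $\dot r=g(\vartheta)r$ and $\dot\vartheta=\omega(\vartheta)$. The last column equals $r^2\omega$, and $g=-1$ in the last sector. Hence, for some $\vartheta_1$ slightly below $3\pi/4$,

$$\omega>0\text{ on }(0,\vartheta_1],\qquad g<0\text{ on }[\vartheta_1,2\pi-\vartheta_1],\qquad \omega<0\text{ on }[2\pi-\vartheta_1,2\pi). \tag{6}$$

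For nearby weights, diagonalize $W_{\rm out}\widetilde W-\mathbf I$ by a change of coordinates close to the identity. Then $H=(\lambda s,\mu y)$ on $|y|\le s/2$. Property (6) persists, by this formula inside that sector and by continuity outside it.

For an arbitrary input, translate the origin to remove the constant term in the region where all neurons are active. Now $F=H+O(1)$ everywhere. For some $s_*>0$, moreover, $F=(\lambda s,\mu y)$ on

$$\mathcal C=\{s\ge s_*,\ |y|\le s/2\}.$$

**Step 2: ergodicity and the upper bound.** Fix $0<k<\kappa$ and choose $\gamma\in(k/\kappa,1)$. We construct a smooth $\zeta$ on $(0,2\pi)$ such that $\mathcal V_0=r^ke^{\zeta(\vartheta)}$ equals $s^{k+\gamma}|y|^{-\gamma}$ on $0<|y|\le s/4$, and

$$H\cdot\nabla\log\mathcal V_0=kg+\omega\zeta'\le-c.$$

On $0<|y|<s/2$, the function $s^{k+\gamma}|y|^{-\gamma}$ gives the constant $\lambda(k-\gamma\kappa)<0$. By (6), the strict inequality $kg+\omega\zeta'<0$ can be satisfied near every other angle. It is convex in $\zeta'$, so a partition of unity joins these local choices. The integral of $\zeta'$ must also match the prescribed values at the two ends. We arrange this by adding, outside $|y|\le s/4$, a negative bump where $\omega>0$ or a positive bump where $\omega<0$.

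Take an angular cutoff $\chi$ equal to one on $|y|\le s/8$ and to zero outside $|y|\le s/4$. For large $r$, put

$$\mathcal V=\mathcal V_0\,\big(|y|^\gamma\psi(y)\big)^{\chi},\qquad \tau^2=\Sigma_{22}/\mu.$$

On $|y|\le s/8$, this is the smooth function $s^{k+\gamma}\psi(y)$. By (5) and the boundedness of $\psi'/\psi$,

$$L\mathcal V/\mathcal V=\lambda(k-\gamma\kappa)+O(1/r).$$

On the rest of the support of $\chi$ we have $|y|\asymp r$. The asymptotics of $\psi$ therefore give $L\mathcal V/\mathcal V=kg+\omega\zeta'+O(1/r)$ outside $|y|\le s/8$.

Extend $\mathcal V$ smoothly and positively to the whole plane. Since $cr^k\le\mathcal V\le Cr^{k+\gamma}$ for large $r$, (F2) gives exponential ergodicity and a finite $k$th moment. Markov's inequality gives the upper bound.

**Step 3: the lower bound.** Start in stationarity. Let $B^s,B^y$ be the Brownian noises driving the two coordinates, and set

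$$N_t=\int_0^te^{-\lambda u}dB^s_u,\qquad \xi_t=\int_t^\infty e^{-\mu(u-t)}dB^y_u.$$

Until the process leaves $\mathcal C$,

$$s_t=e^{\lambda t}(s_0+N_t),\qquad y_t=e^{\mu t}(y_0+\xi_0)-\xi_t.$$

The martingale $N$ converges, and $\xi$ is a stationary Ornstein–Uhlenbeck process. So for some $K$, with probability at least $1/2$, we have $|N_t|\le K$ and $|\xi_t|\le Ke^{\lambda t}$ for all $t\ge0$.

Put $S=s_*+3K+2$. On this event, suppose also that

$$s_0\in[S,S+1],\qquad |y_0+\xi_0|\le e^{-(\mu-\lambda)T}.$$

Then $s_t\ge(s_*+2K+2)e^{\lambda t}$ and $|y_t|\le(K+1)e^{\lambda t}$ up to the earlier of $T$ and the exit time. Hence the process stays in $\mathcal C$ through time $T$.

The initial point is independent of the noise, and its density is bounded below on $[S,S+1]\times[-K-1,K+1]$. Conditioning on the noise gives

$$\mathbb P(s_T\ge e^{\lambda T})\ge ce^{-(\mu-\lambda)T}.$$

By stationarity, $\mathbb P(s\ge R)\ge cR^{-\kappa}$. Undoing the affine change of coordinates affects only the constants. ∎

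## C Proof of Theorem 3

We use two classical results.

**Cosine transform** [20, Section 3.5]. Every smooth even function on the sphere $S^m$ has the form $\xi\mapsto\int_{S^m}|v\cdot\xi|f(v)\,dv$ with $f$ continuous.

**Kato's inequality** [15]. If $f$ and $\Delta f$ are locally integrable, then $\Delta[f]_+\ge\mathbf 1_{\{f>0\}}\Delta f$ as distributions. For $f\in W^{2,1}_{\rm loc}$, Lipschitz $F$ and $\Sigma=\mathbf I$, the chain rule for the first-order term gives the same inequality with $L^*$ in place of $\Delta$.

The argument has three steps:

1. Construct a drift that preserves a slight modification of $p$, and approximate it by network fields in a weighted norm.
2. Show that these networks are ergodic and that their densities converge locally.
3. Extend the comparison of densities to all of $\mathbb R^m$.

Throughout, $\Sigma=\mathbf I$. Fix a unit vector $\mathbf e$ and write

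$$r=|x|,\quad\theta=x/r,\quad z=\mathbf e\cdot\theta,\quad y=x-(\mathbf e\cdot x)\mathbf e,\quad\rho=\langle y\rangle/\langle x\rangle.$$

Thus $\langle x\rangle^{-1}\le\rho\le1$ and $\rho^2-r^{-2}\le1-z^2\le\rho^2$.

A *dipole with axis $\mathbf e$* is a field

$$H(x)=\alpha(\theta)x+\beta(\theta)r\,\mathbf e,$$

where $\alpha,\beta$ are smooth, $\beta>0$, and the radial growth rate $g=\alpha+\beta z$ satisfies $g(-\mathbf e)>0>g(\mathbf e)$. Note that $-H$ is a dipole with axis $-\mathbf e$, with the same $y$ and $\rho$.

We begin with three lemmas. The first addresses a restriction of the architecture: by (1), the odd part of a network field is linear up to a bounded term.

**Lemma 5.** *Let $h>0$ be continuous on $S^{m-1}$, and let $\kappa,\varepsilon>0$. There are a smooth $\ell$ with $|\ell-\log h|\le\varepsilon$ and a dipole $H$ such that $H(x)-H(-x)$ is linear and*

$$\nabla\cdot\big(r^{-m-\kappa}e^{\ell(\theta)}H\big)=0\qquad(x\ne0).$$

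*Proof.* Write $\theta=z\mathbf e+\sqrt{1-z^2}\,\nu$ with $\nu$ a unit vector in $\mathbf e^\perp$. A prime denotes $\partial_z$ at fixed $\nu$. Subscripts ev and od denote even and odd parts under $(z,\nu)\mapsto(-z,-\nu)$, taken before differentiating. Differentiation reverses parity.

In polar coordinates, the divergence condition is

$$\kappa g=e^{-\ell}\operatorname{div}_S\!\big(e^\ell\beta(\mathbf e-z\theta)\big)=(1-z^2)(\beta'+\beta\ell')-(m-1)z\beta. \tag{7}$$

Given smooth $\ell$ and $\beta>0$, use (7) to define $g$ and set $\alpha=g-\beta z$. This gives a dipole, because $\kappa g(\pm\mathbf e)=\mp(m-1)\beta(\pm\mathbf e)$ and $m\ge2$.

Suppose that a smooth even function $u$, with $0<u<1$, satisfies

$$\ell_{\rm od}'=-u\,(z\ell_{\rm ev}'+m+\kappa). \tag{8}$$

Choose $\beta=1/u+z>0$. The even part of (7) becomes $\kappa g_{\rm ev}=1-m-\kappa+\kappa z^2$, so $\alpha_{\rm ev}=g_{\rm ev}-z^2$ is constant. The odd part of $H$ is then the linear map $\alpha_{\rm ev}x+(\mathbf e\cdot x)\mathbf e$. It remains to solve (8) with $\ell$ close to $\log h$.

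Choose a smooth $f$ within $\varepsilon/2$ of $\log h$, with $f'=0$ for $z$ near $0$ and $\pm1$. Let $\chi(z)$ be a smooth even cutoff that equals one on the support of $f'$ and vanishes near $0$ and $\pm1$. For small $t>0$ and $N=t^{-3}$, set

$$\ell_{\rm ev}=f_{\rm ev}+t\chi(z)\cos Nz,\qquad u_0=t+\frac{2f_{\rm od}'\sin Nz}{tNz}.$$

Both functions are smooth and even, and $u_0=t+O(t^2)$. Integrating (8) with $u=u_0$ gives the odd function

$$\ell^0_{\rm od}(z,\nu)=f_{\rm od}(0,\nu)-\int_0^zu_0\,(\zeta\ell'_{\rm ev}+m+\kappa)\,d\zeta .$$

The constant term $t$ of $u_0$ contributes $O(t)$, by integration by parts. On the support of $f'_{\rm od}$ we have $\zeta\ell'_{\rm ev}=-tN\zeta\sin N\zeta+O(1)$. The oscillating term therefore contributes

$$\int_0^z2f'_{\rm od}\sin^2(N\zeta)\,d\zeta+O(t^2)=f_{\rm od}(z,\nu)-f_{\rm od}(0,\nu)+O(t^2).$$

Hence $\ell^0_{\rm od}=f_{\rm od}+O(t)$ uniformly.

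The value at the pole may still depend on $\nu$. The discrepancy

$$\eta(\nu)=\ell^0_{\rm od}(1,\nu)-\min_{\nu'}\ell^0_{\rm od}(1,\nu')$$

is smooth, nonnegative and $O(t)$. Fix a nonnegative bump $\varphi(z)$ of integral one, supported in a compact subinterval of $(0,1)$ where $\chi=0$. Obtain $u$ by adding $\varphi(z)\eta(\nu)/(m+\kappa)$ to $u_0$ for $z>0$ and extending evenly. Define $\ell_{\rm od}$ by the same integral with $u$ in place of $u_0$.

Since $\ell'_{\rm ev}=0$ on the bump, this removes the discrepancy. Near each pole, $u=t$, $\ell_{\rm ev}$ is constant, and $\ell_{\rm od}$ is a constant minus $t(m+\kappa)z$. All these functions are therefore smooth on the sphere. For small $t$ we have $0<u<1$ and $|\ell-f|\le\varepsilon/2$. ∎

Trajectories spend arbitrarily long times near the axis, so approximation errors must vanish there. We measure them by

$$\|D\|_*=\operatorname*{ess\,sup}_{x\in\mathbb R^m}\ \rho^{-1/2}\left(\frac{|D(x)|}{\langle y\rangle}+|\nabla D(x)|\right).$$

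**Lemma 6.** *Let $E:\mathbb R^m\to\mathbb R^m$ be smooth, and suppose that outside a ball it is even and positively homogeneous of degree one. There are network fields $N_j$ with $\|N_j-E\|_*\to0$.*

*Proof.* Put $\bar E(x,t)=|t|E(x/t)$. This is independent of $t$ when $|t|/|x|$ is small. It therefore extends to a smooth, even, one-homogeneous function on $\mathbb R^{m+1}\setminus\{0\}$. Identify $\mathbf e$ with $(\mathbf e,0)$ and set $\rho(\xi)=\operatorname{dist}(\xi,\mathbb R\mathbf e)/|\xi|$, which agrees with our earlier $\rho$ at $\xi=(x,1)$. The cosine transform, applied to each coordinate, gives

$$\nabla\bar E(\xi)=\int_{S^m}\operatorname{sign}(v\cdot\xi)\,f(v)v^T\,dv.$$

Let $0<\eta<1/2$. Constants below do not depend on $\eta$. Deleting the band $|v\cdot\mathbf e|<\eta$ changes the integral by $O(\eta)$. Monte Carlo averages of the remaining integral converge uniformly in $\xi$, because half-spaces form a Vapnik–Chervonenkis class. We obtain a finite sum

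$$N(\xi)=\sum_ka_k|v_k\cdot\xi|,\qquad |v_k|=1,\quad|v_k\cdot\mathbf e|\ge\eta,$$

for which $D=N-\bar E$ satisfies $|\nabla D|\le C\eta$ almost everywhere.

Append $m+1$ terms whose directions form a fixed basis with $v_k\cdot\mathbf e\ge1/2$. Coefficients of size $O(\eta)$ suffice to make $\nabla D(\mathbf e)=0$. By evenness, $\nabla D(-\mathbf e)=0$ too.

A unit vector with $\rho<\eta/2$ is within $2\rho<\eta$ of $\mathbf e$ or $-\mathbf e$. Thus $N$ is linear on each half of the double cone $\{\rho<\eta/2\}$, and smoothness of $\bar E$ gives $|\nabla D|\le C\rho$ there. Consequently, almost everywhere,

$$|\nabla D|\le C\min(\eta,\rho)\le C\sqrt{\eta\rho}.$$

By Euler's identity, $D$ vanishes on the axis. Integrating along the perpendicular from the axis to $\xi$, on which $\rho$ is nondecreasing, gives

$$|D(\xi)|\le C\sqrt{\eta\rho}\,\operatorname{dist}(\xi,\mathbb R\mathbf e).$$

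At $\xi=(x,1)$ this distance is $\langle y\rangle$. Hence $\|N(\cdot,1)-E\|_*\le C\sqrt\eta$. ∎

**Lemma 7.** *For each dipole $H$, there are $\delta_0,c_0,R_0>0$ and smooth functions $\Phi,\Psi$ on $\{r\ge R_0\}$ with*

$$\log r-C\le\Phi\le C\log r,\qquad|\nabla\Phi|\le C,\qquad|\Psi|\le1,$$

*such that whenever $r\ge R_0$ and $|b-H(x)|\le\delta_0\langle y\rangle$,*

$$\Delta\Phi+b\cdot\nabla\Phi\le-c_0,\qquad \Delta\Psi+b\cdot\nabla\Psi\le-c_0\rho^{1/2}.$$

*Proof.* First take $\mathcal L=\Delta+H\cdot\nabla$ on $r\ge2$. We have

$$\mathcal L\log r=g+O(r^{-2}),\qquad \mathcal Lz=\beta(1-z^2)+O(r^{-2})\ge c\rho^2-Cr^{-2}. \tag{9}$$

Let $\mu=\alpha(-\mathbf e)=g(-\mathbf e)+\beta(-\mathbf e)>0$. Take $\Lambda$ from Appendix B on $\mathbf e^\perp$, with $\tau^2=1/\mu$, and define

$$T=\Lambda(y)-\log r,\qquad w=e^{T/2}.$$

Then $T=\log\rho+O(1)$ and $w\asymp\rho^{1/2}$. Also $|\nabla T|\le C/\langle y\rangle$ and $|\Delta\Lambda|\le C/\langle y\rangle^2$. By (5),

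$$\mathcal LT=-\beta z+(1-\alpha/\mu)\Delta\Lambda+O(r^{-2}),\qquad \mathcal Lw=w\big(\tfrac12\mathcal LT+\tfrac14|\nabla T|^2\big).$$

Choose $\rho_0$ small. On $\{\rho\le\rho_0\}$, the radius is large and $\theta$ is close to one of the poles. There are two cases.

- Near $-\mathbf e$, the factor $1-\alpha/\mu$ is small. Thus $\mathcal LT\ge c$ and $\mathcal Lw\ge cw$.
- Near $\mathbf e$, we have $\mathcal L\log r\le-c$ and $\mathcal Lr^{-1/2}\ge cr^{-1/2}$. Moreover, $\mathcal Lw\le-cw+Cw\langle y\rangle^{-2}\le-cw+Cr^{-1/2}$.

Let $\chi(z)$ be smooth, equal to one for $z\le-1/2$ and to zero for $z\ge1/2$. For large $K$, the functions

$$\Phi_0=\log r-K\chi T,\qquad \Psi_0=-\chi w+(1-\chi)(w-Kr^{-1/2})$$

satisfy $\mathcal L\Phi_0\le-c$ and $\mathcal L\Psi_0\le-c\rho^{1/2}$ on $\{\rho\le\rho_0\}$. On $\{\rho\ge\rho_0\}$ we have $\langle y\rangle\asymp r$, so $\mathcal L\Phi_0$ and $\mathcal L\Psi_0$ are bounded.

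Set $\Phi=\Phi_0-K'z$ and $\Psi=\Psi_0-K'z$. By (9), a large $K'$ overcomes the bounded terms on $\{\rho\ge\rho_0\}$. The remaining error $CK'r^{-2}$ is $o(\rho^{1/2})$, so a large $R_0$ gives both inequalities for $b=H$.

Finally,

$$|\nabla\Phi|\le C/\langle y\rangle,\qquad|\nabla\Psi|\le C\rho^{1/2}/\langle y\rangle.$$

The inequalities therefore persist when $|b-H|\le\delta_0\langle y\rangle$ and $\delta_0$ is small. The bounds on $\Phi$ follow from $-\log r-C\le T\le C$. The function $\Psi$ is bounded, and we rescale it so that $|\Psi|\le1$. ∎

*Proof of Theorem 3.*

**Step 1.** Apply Lemma 5 to the profile of $p$. Interpolate between $\log p$ and $\ell-(m+\kappa)\log r$ on a distant annulus, smooth inside a ball, and normalize. The change in $\log p$ can be made uniformly as small as we wish. Absorbing the normalization into $\ell$, we may assume that $p$ is smooth and equals $r^{-m-\kappa}e^\ell$ outside a ball.

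Let $H$ be the corresponding dipole and put $Y=e^\ell\beta(\mathbf e-z\theta)$. Choose a smooth $a(r)$ that vanishes near zero and equals $r^{-\kappa}/\kappa$ for large $r$. The field

$$G=r^{1-m}\big(a(r)(\operatorname{div}_SY)\,\theta-ra'(r)Y\big)$$

is smooth and divergence-free. By (7), it equals $pH$ outside a ball. Therefore $p$ solves the stationary Fokker–Planck equation for the globally Lipschitz drift

$$F_0=\nabla\log p+G/p.$$

Cut off $\nabla\log p$ smoothly between radii $S$ and $2S$. The discarded field is $O(1/r)$ with gradient $O(r^{-2})$, so its $\|\cdot\|_*$-norm is $O(S^{-1/2})$. By Lemma 5, what remains of $F_0$ is a linear map plus a field covered by Lemma 6. There are consequently network fields $F_j$ with

$$\delta_j:=\|F_j-F_0\|_*\longrightarrow0.$$

Realize them as in Section 2.1, and denote their generators by $L_j$.

**Step 2.** Apply Lemma 7 to obtain $\Phi$ for $H$ and $\Psi$ for $-H$, with common constants. Choose $R\ge R_0$ so that $F_0=H+\nabla\log p$ and $|\nabla\log p|\le\delta_0/2$ on $r\ge R$. Put $\widehat F_j=2\nabla\log p-F_j$. For large $j$,

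$$|F_j-H|\le\delta_0\langle y\rangle,\qquad|\widehat F_j+H|\le\delta_0\langle y\rangle\qquad(r\ge R). \tag{10}$$

Extend $\Phi$ smoothly to $\mathbb R^m$. Since its gradient is bounded, $\mathcal V=e^{\gamma\Phi}$ satisfies $L_j\mathcal V\le-c\mathcal V+C$ for a small $\gamma>0$, with constants independent of $j$. By (F2), the networks are exponentially ergodic and their stationary densities $q_j$ are tight.

By (F1), the $q_j$ are locally uniformly bounded and equicontinuous. Every limit point is a probability solution of the equation for $F_0$, and so equals $p$. Hence $q_j\to p$ locally uniformly.

**Step 3.** For smooth $f$, direct differentiation gives

$$L_j^*(pf)=p\,\big(\Delta f+\widehat F_j\cdot\nabla f+V_jf\big),$$

where

$$V_j=\frac{L_j^*p}{p}=-\nabla\cdot(F_j-F_0)-(F_j-F_0)\cdot\nabla\log p.$$

Since $|\nabla\log p|\le C/\langle x\rangle$, we have $|V_j|\le C\delta_j\rho^{1/2}$ almost everywhere.

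Fix $0<\eta<1/3$. On $r\ge R$, define

$$p_\pm=p\,\big(1\pm\eta(2+\Psi)\big).$$

Lemma 7 and (10) give, for large $j$,

$$\pm L_j^*p_\pm\le p\,\rho^{1/2}(-c_0\eta+2C\delta_j)<0$$

almost everywhere in this region. By Step 2, we may also assume that $|q_j/p-1|<\eta$ on $r\le R+1$.

Let $f$ be either $q_j-p_+$ or $p_--q_j$. Then $L_j^*f>0$ almost everywhere on $r>R$, and $f<0$ on $R\le r\le R+1$. Extend $v=[f]_+$ by zero inside the ball. This function is integrable, since $v\le q_j+p$. Kato's inequality gives

$$L_j^*v\ge\mathbf 1_{\{v>0\}}L_j^*f\qquad\text{on }\mathbb R^m.$$

Test against $\chi(x/S)$, where $\chi\ge0$ is smooth, compactly supported and equal to one on the unit ball. Because $F_j$ grows at most linearly, $L_j[\chi(x/S)]$ is bounded uniformly in $S\ge1$. It vanishes on $r<S$. Thus

$$\int_{\{v>0,\ r<S\}}L_j^*f\le C\int_{r\ge S}v\longrightarrow0\qquad(S\to\infty).$$

The integrand on the left is positive almost everywhere, so the open set $\{v>0\}$ is empty. We conclude that $p_-\le q_j\le p_+$ on $r\ge R$, and hence $|q_j/p-1|\le3\eta$ on all of $\mathbb R^m$. Taking $\eta$ small proves (4). ∎

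## D Proof of Corollary 4

We first express a scalar density $p$ of index $\kappa$ as the marginal of a planar density with a power-law tail. Choose a positive continuous function $f_0$ on $\mathbb R^2$ that equals $r^{-2-\kappa}h(\theta)$ outside a ball. Its first marginal $p_0$ is a constant multiple of $|x_1|^{-1-\kappa}$ far out on each side. The two constants are weighted integrals of $h$ over opposite half-circles, so we can choose $h>0$ with $p_0/p\to1$ at both ends.

Put

$$f(x)=f_0(x)\exp\big(b(x_1)\langle x_1\rangle/\langle x\rangle\big).$$

By strict monotonicity, there is a unique continuous function $b$ for which $\int f\,dx_2=p(x_1)$. For large $|x_1|$, a fixed fraction of $\int f_0\,dx_2$ comes from $|x_2|\le|x_1|$, where $\langle x_1\rangle/\langle x\rangle\ge1/\sqrt2$. Hence $p_0/p\to1$ forces $b(x_1)\to0$. It follows that $f/f_0\to1$ uniformly as $r\to\infty$, so $f$ has a power-law tail.

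Apply Theorem 3 to each of the $k$ planar densities with tolerance $\varepsilon/k$, and run the networks independently. Bounds on density ratios multiply under products, and inequalities between measures are preserved by linear images. ∎

## E Related works

The closest mathematical precedent is noise-induced stabilization [2, 11]. Herzog and Mattingly [11] study planar diffusions with additive noise and a complex polynomial drift of degree $n+1\ge2$. They prove exponential convergence to a stationary law whose moments are finite exactly below order $2n$. The mechanism used here appears in that work: an unstable Ornstein–Uhlenbeck motion moves the process off an escaping ray, and a large loop returns it. Building Lyapunov functions region by region also comes from this literature. Those drifts are superlinear, and the stationary law is analyzed rather than prescribed. Theorems 2 and 3 use globally Lipschitz drifts with finitely many linear pieces and allow every positive index. Theorem 3 also matches a prescribed density in any dimension $m\ge2$.

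Methods designed for heavy-tailed targets use jump noise [4, 9], state-dependent noise [1, 16], or a nonlinear compression of the state space [6]. An RSN has additive Gaussian noise and a linear readout. Nartallo-Kaluarachchi, Lambiotte and Goriely [18] train low-rank networks to reproduce stochastic dynamics with irreversible currents. They use the bounded transfer function tanh, so their stationary tails are sub-Gaussian.

Several tools in Appendix C are also borrowed. Adding $G/p$ to the score while preserving $p$ is standard [13]. The passage from ReLU networks to integral representations on a sphere, with its parity restriction, is developed by Bach [3]. The oscillations in Lemma 5 are an elementary instance of convex integration [8].
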